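\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cost}{\text{cost}}
\newcommand{\SC}{\text{SC}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hr}{\hat{r}}
\newcommand{\eps}{\varepsilon}

\title{\bf On Truthful Max-Variant Location of Many Facilities \\ in Metric Spaces with Shared Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\maketitle

\begin{abstract}
Agents with private positions in a metric space have public approval sets over $k$ facilities, and each agent pays her distance to the farthest facility she approves. When facilities may share candidate locations, we give a randomized, universally strategyproof mechanism whose approximation ratio is an absolute constant for every metric space, every $k$ and all approval sets. The bound, $175$ in expectation, holds simultaneously for the social cost, the max cost, and all top-$h$ and $\ell_p$ norms of the costs. No constant simultaneous guarantee is possible if the locations must be distinct. For the social cost alone, we obtain a constant approximation of the best solution with distinct locations while placing $O(\log(nk))$ facilities per location, where $n$ is the number of agents.
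\end{abstract}

\section{Introduction} \label{sec:intro}
We study truthful heterogeneous facility location with max-variant cost when the number of facilities is arbitrary. An instance consists of a metric space $(X,d)$, a set $N$ of $n$ {\em agents}, and facilities $F_1,\dots,F_k$. Agent $i$ has a private position $x_i \in X$ and a public, nonempty {\em approval set} $A_i \subseteq [k]$. We write $N_j$ for the set of agents with $j \in A_i$, and assume that it is nonempty.

Facility $F_j$ must be placed in a given finite, nonempty set $C_j \subseteq X$ of {\em candidate locations}. A {\em solution} is any $\by \in C_1 \times \dots \times C_k$, so facilities may share a location. The {\em individual cost} of agent $i$ is
$$\cost_i(\by) = \max_{j \in A_i} d(x_i,y_j).$$
An {\em objective} is a norm $\|\cost(\by)\|$ of the vector of individual costs. Throughout, $\|\cdot\|$ is either an $\ell_p$ norm with $p \geq 1$, or a {\em top-$h$ norm}, the sum of the $h \in [n]$ largest entries. The top-$n$ norm gives the {\em social cost} $\SC$, and the top-$1$ norm gives the {\em max cost}.

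A deterministic mechanism maps the reported positions and the public information to a solution $\bw$. It is {\em strategyproof} if no agent can ever lower her cost by misreporting. A randomized mechanism is {\em universally strategyproof} if it draws a deterministic strategyproof mechanism independently of the reports. Its {\em approximation ratio} for an objective is the supremum, over all instances, of the expected objective value divided by the optimal value.

\citet{LV23} studied two facilities at distinct locations on the line. Improving on \citet{Zhao23}, they gave one deterministic mechanism with ratio $11$ for the social cost and $5$ for the max cost, and asked about the top-$h$ objectives in between. Their mechanism handles overlapping approvals by comparing the sizes of the three possible groups of agents, and then following the medians of these groups. With $k$ facilities there can be exponentially many groups, and in a general metric there are no medians to follow. This raises the question of whether a constant simultaneous guarantee is special to few facilities on a line.

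\subsection*{Our contribution}
We show that it is not. In Section~\ref{sec:results} we present a universally strategyproof mechanism that, with shared locations, has approximation ratio at most $175$ for all top-$h$ and $\ell_p$ objectives at once. This holds for every metric space, every $k$, and all approval and candidate sets. Moreover, each of its outcomes is a $44$-approximation of the max cost. To our knowledge, no ratio independent of $k$ was known for arbitrary approval sets in general metrics, even for the social cost alone. We have not optimized the constants, and they do not improve the known bounds for two facilities. Randomization is needed, since deterministic mechanisms have social cost ratio $\Omega(n)$ in general metrics already for one facility \citep{SV02}.

The difficulty is that one badly placed facility determines the cost of everyone who approves it. Any mechanism that locates each facility using only the reports of its approvers, such as a median rule or random serial dictatorship, has ratio $\Omega(\sqrt{k})$, even on the line (Example~\ref{ex:local}). Our mechanism lets randomly drawn {\em leaders} place their facilities, but restricts each leader to a menu computed from the reports of earlier leaders, who approve none of these facilities. The menu protects all but a few of the affected agents. These few are chosen in advance so that, whenever the menu hurts the leader, they are far from her as well, and the loss can be charged to the optimum.

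In Section~\ref{sec:distinct} we return to distinct locations. There, no mechanism, truthful or not, has ratio below $k/2$ for both the social and the max cost (Example~\ref{ex:distinct}). For the social cost and a common candidate set, however, limited sharing is enough. We give a universally strategyproof mechanism that places $O(\log(nk))$ facilities at each location, and whose expected social cost is within a constant factor of the best solution with distinct locations.

\subsection*{Other related work}
Approximate mechanism design without money originates with \citet{PT13}; see \citet{survey} for a survey. Approval preferences over two facilities were studied by \citet{SV16} and, with max-variant cost, by \citet{Chen20}, in both cases with public positions. For private positions and the {\em sum-variant}, where an agent pays her total distance to the facilities she approves, \citet{KVZ23} treated two facilities on the line, with distinct and with shared locations. \citet{KV26} recently treated two facilities at distinct locations in general metrics, where the optimal universally strategyproof ratio for the social cost is $4$. Constant ratios for any $k$ are known on the line when every agent approves every facility \citep{Zhao23,GA26}. \citet{HJA23} studied the simultaneous approximation of top-$h$ objectives for one facility, without incentives.

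If locations are distinct and each agent has a single facility of her own, the problem is metric matching. For that case, \citet{CFFHT24} showed that serial dictatorship has a constant ratio once capacities are tripled; see also \citet{KP00}. Without extra capacity, truthful ordinal mechanisms have ratio $2^{\Omega(\sqrt{\log n})}$ \citep{CHHHR26}.

We borrow four ideas. Leaders are drawn as in the pivot algorithm for correlation clustering of \citet{ACN08}. The radii that we maintain grow in the manner of the vertex cover algorithm of \citet{BE81}. Witnesses are selected by repeatedly peeling off a small coreset, as in \citet{AHY08}. Finally, Lemma~\ref{lem:slots} adapts the charging arguments of \citet{KP00} and \citet{CFFHT24} to agents who need many locations. The only outside result that our proofs use, beyond standard inequalities, is Hall's theorem.

\subsection*{Some useful notation and observations}
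We write $t^+ = \max\{t,0\}$, compare vectors entrywise, and break ties by a fixed order. Two agents are {\em neighbors} if their approval sets intersect; in particular, every agent is her own neighbor. We denote by $\bo$ an optimal solution for the objective under consideration, and let $r_i = \cost_i(\bo)$. Neighbors $i$ and $u$ satisfy $d(x_i,x_u) \leq r_i + r_u$.

Let $\pi$ be a partial map from $N$ to $N$, and let $v \in \mathbb{R}_{\geq 0}^N$. Define the vectors $\pi^{\max}v$ and $\pi^{\Sigma}v$ by
$$(\pi^{\max} v)_u = \max_{i:\, \pi(i)=u} v_i, \qquad (\pi^{\Sigma} v)_u = \sum_{i:\, \pi(i)=u} v_i,$$
where an empty maximum is $0$. Then
\begin{align} \label{eq:maps}
\|\pi^{\max} v\| \leq \|v\|, \qquad \text{and} \qquad \|v\| \leq \|\pi^{\Sigma} v\| \ \text{ if $v_i=0$ whenever $\pi(i)$ is undefined.}
\end{align}
Indeed, the nonzero entries of $\pi^{\max}v$ are entries of $v$ with distinct indices, and merging nonnegative entries into their sum cannot decrease a top-$h$ or an $\ell_p$ norm.

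\section{Results} \label{sec:results}
The mechanism works in rounds and maintains a set of {\em settled} agents, which is initially empty. A settled agent $u$ has a {\em proxy} $z_u \in X$, which stands in for her position, and a {\em radius} $R_u \geq 0$, which never decreases. While some agent is unsettled, the mechanism runs the following round.
\begin{itemize}
\item \textbf{(Step 1)} Draw a {\em leader} $\ell$ uniformly from the unsettled agents. Let $Q$ be the set of her unsettled neighbors (including herself), and let $L$ be the set of her settled neighbors.

\item \textbf{(Step 2)} For each $i \in Q$ in turn, provided that $L \neq \varnothing$, do the following. Let $a(i)$ be an agent of $L$ with minimum radius, let $b(i)$ be an agent $u \in L$ that maximizes $d(z_{a(i)},z_u) - R_u$ (possibly $b(i)=a(i)$), and remove both from $L$. The removed agents are the {\em witnesses} of the round, and those left in $L$ are its {\em guards}.

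\item \textbf{(Step 3)} For each $j \in A_\ell$, place $F_j$ at the location closest to $x_\ell$ in the {\em menu}
$$M_j = \{ y \in C_j : d(y,z_u) \leq 7R_u \text{ for every guard } u \in N_j \}.$$

\item \textbf{(Step 4)} For each witness $u$, replace $R_u$ by $\max\{R_u, d(z_u,x_\ell)\}$.

\item \textbf{(Step 5)} For each $i \in Q$ in turn, set $\ell(i) = \ell$ and $z_i = x_\ell$. Let $c(i)$ be a settled neighbor $u$ of $i$ that maximizes $d(z_i,z_u) - R_u$, and let $\delta_i$ be the positive part of this maximum ($\delta_i=0$ if there is no such neighbor). Increase $R_{c(i)}$ by $\delta_i$, set $R_i = \max\{\delta_i, \max_{j \in A_i} d(z_i,C_j)\}$, and declare $i$ settled.
\end{itemize}
After the last round, each remaining facility $F_j$ is placed at the location of $C_j$ closest to the proxy of an agent of $N_j$ with minimum radius. We call this mechanism {\sc Guarded-Dictator}. It runs in polynomial time, given access to the distances.

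No two leaders are neighbors, so each facility is placed exactly once. Step 5 ensures that, at all times, settled neighbors $u,v$ satisfy $d(z_u,z_v) \leq R_u + R_v$, and that $d(z_v,C_j) \leq R_v$ for every settled $v \in N_j$. Consequently, if $Y \subseteq N_j$ is a nonempty set of settled agents and $v$ has minimum radius in $Y$, then
\begin{align} \label{eq:fallback}
d(y,z_v) \leq R_v \quad \Longrightarrow \quad d(y,z_u) \leq 2R_v + R_u \leq 3R_u \ \text{ for all } u \in Y,
\end{align}
and $C_j$ contains such a point $y$. In particular, the menus are nonempty.

\begin{theorem} \label{thm:sp}
{\sc Guarded-Dictator} is universally strategyproof. In fact, for any fixed sequence of leaders, no coalition can misreport so that all of its members strictly gain.
\end{theorem}

\begin{proof}
Which agents are settled depends only on the approval sets and on the previous leaders. Hence, the sequence of leaders can be drawn before any report is read; fix it. Only the reports of leaders are used, so a coalition without a leader cannot change the outcome. Otherwise, consider the first leader in the coalition. Her menus depend only on the reports of earlier leaders, who are not in the coalition. All the facilities she approves are placed in her round, and a truthful report puts each of them at her closest location in its menu. So, she cannot gain.
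\end{proof}

We now analyze the approximation ratio. Consider a round, with the radii as they are in Step 2. For $i \in Q$, let
$$\alpha_i = \big(d(x_\ell,z_{a(i)}) - R_{a(i)}\big)^+, \qquad \beta_i = \big(d(x_\ell,z_{b(i)}) - R_{b(i)}\big)^+, \qquad \tau_i = 2\alpha_i + \beta_i,$$
where all three are $0$ if $a(i)$ and $b(i)$ are undefined. Thus, $\alpha_i$ and $\beta_i$ are the amounts by which Step 4 increases the radii of $a(i)$ and $b(i)$. The first lemma shows that, wherever the leader is, she cannot be far from a guard without being far from every pair of witnesses.

\begin{lemma} \label{lem:guard}
In any round, $d(x_\ell,z_u) \leq 3R_u + \tau_i$ for every guard $u$ and every $i \in Q$.
\end{lemma}

\begin{proof}
Since $u$ is never removed from $L$, the agents $a = a(i)$ and $b = b(i)$ are defined, and $R_a \leq R_u$. By the choice of $b$,
$$d(z_a,z_u) - R_u \leq d(z_a,z_b) - R_b \leq d(z_a,x_\ell) + \beta_i.$$
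Therefore,
$$d(x_\ell,z_u) \leq d(x_\ell,z_a) + d(z_a,z_u) \leq 2d(x_\ell,z_a) + \beta_i + R_u \leq 2R_a + 2\alpha_i + \beta_i + R_u \leq 3R_u + \tau_i. \qedhere$$
\end{proof}

\begin{lemma} \label{lem:leader}
In any round, $\cost_\ell(\bw) \leq r_\ell + 2\tau_i$ for every $i \in Q$.
\end{lemma}

\begin{proof}
Let $j \in A_\ell$. If $o_j \in M_j$, then $d(x_\ell,w_j) \leq r_\ell$. Otherwise, by Lemma~\ref{lem:guard}, some guard $u \in N_j$ satisfies
$$7R_u < d(o_j,z_u) \leq r_\ell + 3R_u + \tau_i,$$
and so $4R_u < r_\ell + \tau_i$. Let $v$ be a guard in $N_j$ with minimum radius. By \eqref{eq:fallback}, $M_j$ contains a location $y$ with $d(y,z_v) \leq R_v$. Applying Lemma~\ref{lem:guard} to $v$, we obtain
$$d(x_\ell,w_j) \leq d(x_\ell,y) \leq 4R_v + \tau_i \leq 4R_u + \tau_i \leq r_\ell + 2\tau_i. \qedhere$$
\end{proof}

Every agent belongs to $Q$ in exactly one round. So, $\alpha,\beta,\delta$ are vectors indexed by $N$, and $a,b,c$ are partial maps from $N$ to $N$. Let $R$ now be the vector of final radii, and define
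$$\hr_i = r_{\ell(i)}, \qquad s_i = 2r_i + \hr_i.$$
As $i$ and $\ell(i)$ are neighbors,
\begin{align} \label{eq:proxy}
d(x_i,z_i) \leq r_i + \hr_i, \qquad \text{and} \qquad d(z_i,o_j) \leq s_i \ \text{ for every } j \in A_i.
\end{align}
The agents $a(i)$ and $b(i)$ are neighbors of $\ell(i)$, and $c(i)$ is a neighbor of $i$. Going through the optimal location of a common facility gives
\begin{align} \label{eq:pairs}
d(z_u,z_i) \leq s_u + \hr_i \ \text{ if } u \in \{a(i),b(i)\}, \qquad d(z_u,z_i) \leq s_u + s_i \ \text{ if } u = c(i).
\end{align}

\begin{lemma} \label{lem:charge}
For any sequence of leaders,
$$\|\alpha\|, \|\beta\| \leq \|s\| + \|\hr\|, \qquad \|\delta\| \leq 2\|s\|, \qquad \|R\| \leq 4\|s\| + 2\|\hr\|.$$
\end{lemma}

\begin{proof}
Fix an agent $u$, and consider the agents $i$ with $a(i) = u$ and $\alpha_i > 0$. They belong to different rounds. In the round of such an agent $i$, Step 4 increases $R_u$ by exactly $\alpha_i$, to the value $d(z_u,z_i)$. Radii are nonnegative and never decrease, so the sum of these increments is at most $d(z_u,z_i)$ for the last such $i$. By \eqref{eq:pairs}, this shows that
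$$a^{\Sigma}\alpha \leq s + a^{\max}\hr,$$
and \eqref{eq:maps} gives $\|\alpha\| \leq \|s\| + \|\hr\|$. The same argument applies to $\beta$. Similarly, if $c(i)=u$ and $\delta_i>0$, then Step 5 increases $R_u$ by exactly $\delta_i$, to $d(z_u,z_i)$. Hence $c^{\Sigma}\delta \leq s + c^{\max}s$, and $\|\delta\| \leq 2\|s\|$.

The final radius of $u$ is either her initial radius, which is at most $\max\{\delta_u,s_u\}$ by \eqref{eq:proxy}, or it equals $d(z_u,z_i)$ for some $i$ with $u \in \{a(i),b(i),c(i)\}$. Thus,
$$R \leq s + \delta + a^{\max}\hr + b^{\max}\hr + c^{\max}s,$$
and the last bound follows from \eqref{eq:maps}.
\end{proof}

The randomness is used only in the next lemma.

\begin{lemma} \label{lem:sym}
$\E\|\hr\| \leq \|r\|$.
\end{lemma}

\begin{proof}
Let $i \neq v$ be neighbors. We have $\ell(i) = v$ exactly when $v$ is drawn in a round in which both are unsettled, and $\ell(v) = i$ exactly when $i$ is drawn in such a round. In each such round the two draws are equally likely, so $\Pr[\ell(i) = v] = \Pr[\ell(v) = i]$. This equality is trivial for all other pairs. Hence $\sum_i \Pr[\ell(i)=v] = 1$ for every $v$, and for every function $\varphi$,
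$$\E \sum_{i \in N} \varphi(\hr_i) = \sum_{v \in N} \varphi(r_v).$$
For an $\ell_p$ norm, take $\varphi(t) = t^p$ and apply Jensen's inequality. For the top-$h$ norm, let $\theta$ be the $h$-th largest entry of $r$. Then
$$\E\|\hr\| \leq h\theta + \E\sum_{i \in N} (\hr_i - \theta)^+ = h\theta + \sum_{v \in N} (r_v-\theta)^+ = \|r\|. \qedhere$$
\end{proof}

\begin{theorem} \label{thm:main}
With shared locations, in any metric space and for any number of facilities, the approximation ratio of {\sc Guarded-Dictator} is at most $175$ for every top-$h$ and every $\ell_p$ objective. In addition, the max cost of each of its outcomes is at most $44$ times the optimal max cost.
\end{theorem}

\begin{proof}
Let $\eps_i = \cost_{\ell(i)}(\bw)$. By Lemma~\ref{lem:leader}, $\eps \leq \hr + 4\alpha + 2\beta$. Consider an agent $u$ and a facility $j \in A_u$. If $F_j$ is placed in a round, then $u$ is a neighbor of its leader $\ell$. So, one of the following cases applies.

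\medskip
\noindent
{\bf (Case 1): $F_j$ is placed after the last round, or in a round in which $u$ is a guard.}
By \eqref{eq:fallback} or by the definition of $M_j$, we have $d(z_u,w_j) \leq 7R_u$.

\medskip
\noindent
{\bf (Case 2): $F_j$ is placed in a round in which $u \in Q$.}
Then $z_u = x_\ell$, and $d(z_u,w_j) \leq \eps_u$.

\medskip
\noindent
{\bf (Case 3): $F_j$ is placed in a round in which $u \in \{a(i),b(i)\}$ for some $i \in Q$.}
By Step 4, $d(z_u,w_j) \leq d(z_u,x_\ell) + \eps_i \leq R_u + \eps_i$.

\medskip
Combining the three cases with \eqref{eq:proxy}, we have
$$\cost(\bw) \leq r + \hr + 7R + \eps + a^{\max}\eps + b^{\max}\eps.$$
Since $\|s\| \leq 2\|r\| + \|\hr\|$, Lemma~\ref{lem:charge} gives $\|R\| \leq 8\|r\| + 6\|\hr\|$ and $\|\eps\| \leq 12\|r\| + 13\|\hr\|$. By \eqref{eq:maps},
$$\|\cost(\bw)\| \leq \|r\| + \|\hr\| + 7\|R\| + 3\|\eps\| \leq 93\|r\| + 82\|\hr\|.$$
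By Lemma~\ref{lem:sym}, the expectation of the right-hand side is at most $175\|r\|$.

For the max cost, let $\mu = \max_i r_i$. For any sequence of leaders, $s_i \leq 3\mu$. By \eqref{eq:pairs}, we then have $\alpha_i,\beta_i \leq 4\mu$ and $\delta_i,R_i \leq 6\mu$, and thus $\eps_i \leq 25\mu$. In all three cases $d(z_u,w_j) \leq 42\mu$, and so $\cost_u(\bw) \leq 44\mu$.
\end{proof}

The next example shows that it is necessary to use the reports of agents who do not approve a facility. Call a mechanism {\em local} if, for each $j$, the distribution of $w_j$ depends only on the public information and the reports of $N_j$.

\begin{example} \label{ex:local}
Let $k = m^2$, and let all candidate sets be $\{0,1\} \subseteq \mathbb{R}$. There are $m$ agents at $0$ who approve every facility, and for each $j \in [k]$ there is an agent $v_j$ who approves only $F_j$. Consider a local mechanism, truthful or not, with ratio $\rho$ for the social cost.

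Suppose first that $v_j$ is at $1$ and everybody else is at $0$, and let $p_j$ be the probability that $w_j=1$. The optimal social cost is at most $1$, so $m p_j \leq \rho$. Now put all of $v_1,\dots,v_k$ at $1$, so that the optimal social cost is at most $m$. By locality, $w_j = 1$ still has probability $p_j$. Hence $\rho m \geq \sum_j (1-p_j) \geq m^2 - \rho m$, that is, $\rho \geq \sqrt{k}/2$. \hfill $\qed$
\end{example}

For two facilities, \citet{LV23} transferred their guarantees to the sum-variant at the loss of a factor of $2$. The proof of Theorem~\ref{thm:sp} does apply to the sum-variant, but Theorem~\ref{thm:main} has no counterpart there.

\begin{example} \label{ex:sum}
Consider the sum-variant with all candidate sets equal to $\{0,1\}$. One agent at $0$ approves every facility, and each facility has $k$ agents at $1$ who approve only it. The optimal social cost is at most $k$, and the optimal max cost is at most $1$. If a mechanism places $\sigma$ facilities at $1$ in expectation, then its expected social cost is at least $k(k-\sigma)$ and its expected max cost is at least $\sigma$. So, one of its two ratios is at least $k/2$. \hfill $\qed$
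\end{example}

\section{A connection between shared and distinct locations} \label{sec:distinct}
In this section, all facilities have the same candidate set $C$, with $|C| \geq k$, and $\bo$ is optimal among the solutions whose locations are {\em distinct}. If the mechanism must also use distinct locations, then a constant simultaneous guarantee is impossible, even without incentives.

\begin{example} \label{ex:distinct}
Let $C = \{1,\dots,k\} \subseteq \mathbb{R}$. For each $j<k$, there are $2k^2$ agents at $j$ who approve only $F_j$. One more agent, at $0$, approves only $F_k$. The solution $(1,2,\dots,k)$ has social cost and max cost $k$, and every other solution with distinct locations has social cost at least $2k^2$. A mechanism with social cost ratio at most $k$ must thus output $(1,2,\dots,k)$ with probability at least $1/2$. The solution $(2,\dots,k,1)$ has max cost $1$, so the max cost ratio of this mechanism is at least $k/2$. \hfill $\qed$
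\end{example}

We now adapt {\sc Guarded-Dictator} so that it approximates $\SC(\bo)$ while placing few facilities at each location. The agents are scanned in a uniformly random order, at times $m = 1,\dots,n$, and an agent who is unsettled when scanned leads a round. The times $2^e \leq m < 2^{e+1}$ form {\em epoch} $e$, for $e=0,\dots,\lfloor \log_2 n \rfloor$. An agent is {\em old} if she was settled before the current epoch.

\begin{itemize}
\item \textbf{(Reservations)} Run the following before each epoch, and once more after the last one. For every facility $j$ with a settled approver, let $\gamma(j)$ be a settled approver with minimum radius, and let $B_j = \{y \in C : d(y,z_{\gamma(j)}) \leq R_{\gamma(j)}\}$. Suppose that some set $J$ of these facilities has $|J| > 2\,|\bigcup_{j \in J} B_j|$. Keeping $\gamma$ fixed, increase each $R_u$ continuously at rate $|\{j \in J : \gamma(j) = u\}|$, until some $B_j$ with $j \in J$ gains a location. Then recompute $\gamma$ and the sets $B_j$, and repeat. When there is no such $J$, give each of these facilities a {\em reserved location} in $B_j$, using each location at most twice. These reservations replace the previous ones.

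\item \textbf{(Witnesses)} In the round of leader $\ell$, let $P_\ell$ be the set of her neighbors who are not old, and let $q_\ell = |P_\ell|$ and $K_\ell = |A_\ell|$. Run Step 2 with $P_\ell$ in place of $Q$, and with $L$ equal to the set of her old neighbors.

\item \textbf{(Placement)} The {\em class} of $\ell$ is $\lfloor \log_2 (q_\ell/K_\ell) \rfloor$. Every location has $10$ {\em slots} for each class, and a slot holds one facility. Each facility $j \in A_\ell$ may go either to its reserved location, if it has one, or to a free slot of the class of $\ell$ at a location $y$ such that $d(y,z_u) \leq 9R_u$ for every guard $u \in N_j$. Among all such placements of $A_\ell$, choose one that minimizes the cost of $\ell$. Then run Steps 4 and 5, where $Q$ is the set of unsettled neighbors of $\ell$, as before.
\end{itemize}
At the end, the remaining facilities go to their reserved locations. We call this mechanism {\sc Layered-Dictator}.

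The reservation procedure terminates. Indeed, $\bigcup_{j \in J} B_j \neq C$ because $|C| \geq k$, and so each iteration creates a new pair $(u,y)$ with $d(y,z_u) \leq R_u$. The reserved locations then exist by Hall's theorem. By \eqref{eq:fallback}, the reserved location of $F_j$ is within $3R_u$ of $z_u$ for every old agent $u \in N_j$, and for every $u \in N_j$ after the last epoch. The proof of Lemma~\ref{lem:slots} shows that the leader always has a permitted placement.

\begin{theorem} \label{thm:layered}
{\sc Layered-Dictator} is universally strategyproof and places at most $12(\log_2(nk)+2)$ facilities at each location. In any metric space, its expected social cost is at most $1325$ times the minimum social cost of a solution with distinct locations.
\end{theorem}

We prove three lemmas first. Below, sums over $\ell$ range over the leaders, and
$$H = \sum_{\ell} q_\ell r_\ell, \qquad \eps_\ell = \cost_\ell(\bw).$$
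Let $\tau_\ell$ denote the minimum of $2\alpha_i+\beta_i$ over $i \in P_\ell$ in the round of $\ell$. Lemma~\ref{lem:guard}, the inequalities \eqref{eq:proxy}, and the bound $\sum_i \delta_i \leq 2\sum_i s_i$ of Lemma~\ref{lem:charge} remain true with the same proofs. In particular, $d(x_\ell,z_u) \leq 3R_u + \tau_\ell$ for every guard $u$ in the round of $\ell$. Since $Q \subseteq P_\ell$, we also have $\sum_i \hr_i \leq H$ and $\sum_i s_i \leq 2\,\SC(\bo) + H$.

\begin{lemma} \label{lem:H}
$\E[H] \leq 4\,\SC(\bo)$.
\end{lemma}

\begin{proof}
Fix an agent $v$. Let $D_m$ be the number of her unsettled neighbors just before time $m$ if she is then unsettled, and $0$ otherwise. The sequence $D_m$ is nonincreasing. Unsettled agents have not been scanned yet, so, given the past, $v$ becomes settled at time $m$ with probability $D_m/(n-m+1) \geq D_m/n$. Hence $\sum_m \E[D_m] \leq n$.

If $v$ leads a round in epoch $e$, then $q_v = D_{2^e}$. Given the history before that epoch, she is scanned during it with probability at most $\min\{1, 2^e/(n-2^e+1)\} \leq 2^{e+1}/n$. By monotonicity, $\sum_e 2^e D_{2^e} \leq 2\sum_m D_m$. Therefore,
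$$\E\big[q_v \cdot \mathbf{1}\{v \text{ is a leader}\}\big] \leq \frac{2}{n} \sum_e 2^e\, \E[D_{2^e}] \leq 4.$$
It remains to multiply by $r_v$ and sum over $v$.
\end{proof}

\begin{lemma} \label{lem:radii}
$\sum_\ell q_\ell \tau_\ell \leq 6\,\SC(\bo) + 9H$, and the final radii satisfy $\sum_u R_u \leq 16\,\SC(\bo) + 10H$.
\end{lemma}

\begin{proof}
Let $W$ be the total increase of the radii in Step 4, over all rounds. The part due to agent $u$ is at most $d(z_u,x_\ell) \leq s_u + r_\ell$, where $\ell$ leads the last round in which Step 4 increases $R_u$. This round has at most $2q_\ell$ witnesses, so
$$W \leq \sum_u s_u + 2H \leq 2\,\SC(\bo) + 3H.$$
Within a round, different agents of $P_\ell$ have disjoint pairs of witnesses. So, $q_\ell\tau_\ell$ is at most three times the increase in Step 4 of that round, and $\sum_\ell q_\ell\tau_\ell \leq 3W$.

Next, consider any moment at which the reservation procedure is increasing the radii for a set $J$. If $j \in J$ and $R_{\gamma(j)} \geq s_{\gamma(j)}$, then $o_j \in B_j$ by \eqref{eq:proxy}. The locations $o_j$ are distinct, so this holds for fewer than half of the facilities in $J$. Thus, at least half of the total rate of increase goes to agents with $R_u < s_u$. The radius of $u$ can increase by at most $s_u$ while it is below $s_u$. Consequently, all runs of the procedure together add at most $2\sum_u s_u$ to the radii.

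Finally, the initial radii sum to at most $\sum_u (s_u + \delta_u)$, and Step 5 adds another $\sum_u \delta_u$. In total, $\sum_u R_u \leq 7\sum_u s_u + W \leq 16\,\SC(\bo) + 10H$.
\end{proof}

\begin{lemma} \label{lem:slots}
$\sum_\ell q_\ell \eps_\ell \leq 4H + 6\sum_\ell q_\ell \tau_\ell$.
\end{lemma}

\begin{proof}
Let $\lambda_\ell$ be the smallest distance from $x_\ell$ within which there are $K_\ell$ free slots of the class of $\ell$ at the start of her round. It exists because the class has at least $k$ slots. Assign such slots to the facilities of $A_\ell$ arbitrarily. If the slot of $F_j$, at location $y$, is not permitted, then some guard $u \in N_j$ has
$$9R_u < d(y,z_u) \leq \lambda_\ell + 3R_u + \tau_\ell.$$
As $u$ is old, $F_j$ has a reserved location within $3R_u$ of $z_u$, and thus within $6R_u + \tau_\ell \leq \lambda_\ell + 2\tau_\ell$ of $x_\ell$. Sending every such facility to its reserved location gives a permitted placement, so
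\begin{align} \label{eq:lambda}
\eps_\ell \leq \lambda_\ell + 2\tau_\ell.
\end{align}

To bound $\lambda_\ell$, fix a complete execution and a class, and let $T$ be the set of leaders in this class. From now on, only the slots of this class are considered. Call a location {\em crowded} if at least $8$ of its slots are occupied at the end. For each $\ell \in T$ and $j \in A_\ell$, start a token at $o_j$. A token at a crowded location picks a uniformly random facility $F_{j'}$ in the slots of that location, and moves to $o_{j'}$. A token stops when it is at an uncrowded location.

Initially, each location has at most one token. A location $o_{j'}$ can be entered only from $w_{j'}$, and a token at $w_{j'}$ makes this move with probability at most $1/8$. By induction, the expected number of tokens at a given location after exactly $t$ moves is at most $8^{-t}$. So, all tokens stop almost surely, each location receives at most $8/7$ visits in expectation, and each move from $w_{j'}$ to $o_{j'}$ is made at most $1/7$ times in expectation. Such a move has $j' \in A_\ell$ for some $\ell \in T$, and its length is at most $\eps_\ell + r_\ell$. If $\xi_\ell$ is the expected distance traveled by a uniformly random token of $\ell$, it follows that
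\begin{align} \label{eq:tokens}
\sum_{\ell \in T} K_\ell \xi_\ell \leq \frac17 \sum_{\ell \in T} K_\ell (\eps_\ell + r_\ell).
\end{align}

By Markov's inequality, the expected number of tokens of $\ell$ that stop within distance $r_\ell + 2\xi_\ell$ of $x_\ell$ is at least $K_\ell/2$. Hence, there are at least $7K_\ell/16$ uncrowded locations within this distance. Each of them has at least $3$ free slots throughout the execution, and so $\lambda_\ell \leq r_\ell + 2\xi_\ell$. Together with \eqref{eq:lambda} and \eqref{eq:tokens}, this yields
$$\sum_{\ell \in T} K_\ell \eps_\ell \leq \sum_{\ell \in T} K_\ell (r_\ell + 2\tau_\ell) + \frac27 \sum_{\ell \in T} K_\ell(\eps_\ell + r_\ell),$$
which implies $\sum_{\ell \in T} K_\ell \eps_\ell \leq \sum_{\ell \in T} K_\ell (2r_\ell + 3\tau_\ell)$. The ratios $q_\ell/K_\ell$ for $\ell \in T$ are within a factor of $2$ of each other, so $\sum_{\ell \in T} q_\ell \eps_\ell \leq \sum_{\ell \in T} q_\ell(4r_\ell + 6\tau_\ell)$. Summing over the classes completes the proof.
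\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
Fix the scanning order, which determines the leaders. Only their reports are used. The placements permitted to a leader depend only on earlier leaders, and a truthful report gives her the best of them. So, the mechanism is universally strategyproof.

Since $1/k \leq q_\ell/K_\ell \leq n$, there are at most $\log_2(nk)+2$ classes, each of which puts at most $10$ facilities at a location. There are at most $\log_2 n + 2$ runs of the reservation procedure, each of which accounts for at most $2$ more.

For the social cost, consider an agent $u$ and a facility $j \in A_u$. If $F_j$ is placed at the end, or in a round in which $u$ is a guard, then $d(z_u,w_j) \leq 9R_u$, and so $d(x_u,w_j) \leq r_u + \hr_u + 9R_u$. Otherwise, $F_j$ is placed in the round of a leader $\ell$, and $u$ is a witness of this round or belongs to $P_\ell$. Going through $o_j$ and $x_\ell$, we then have $d(x_u,w_j) \leq r_u + r_\ell + \eps_\ell$. For each leader, there are at most $3q_\ell$ such agents. By Lemmas~\ref{lem:radii} and~\ref{lem:slots}, $\sum_\ell q_\ell\eps_\ell \leq 36\,\SC(\bo) + 58H$, and therefore
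$$\SC(\bw) \leq \SC(\bo) + H + 9\sum_u R_u + 3\sum_\ell q_\ell (r_\ell + \eps_\ell) \leq 253\,\SC(\bo) + 268H.$$
By Lemma~\ref{lem:H}, $\E[\SC(\bw)] \leq 1325\,\SC(\bo)$.
\end{proof}

\section{Open problems} \label{sec:open}
We showed that, with public approvals and shared locations, a universally strategyproof mechanism can approximate all top-$h$ and $\ell_p$ objectives within one constant, regardless of the metric and the number of facilities. The best constant is unknown. For a single facility, random dictatorship has social cost ratio at most $3$ \citep{FFG16}, and it would be interesting to know how close to this one can get for large $k$. We also do not know whether a constant number of facilities per location suffices in Theorem~\ref{thm:layered}, or whether that theorem extends to the max cost. Finally, both of our mechanisms rely on the approval sets being public. Whether a ratio independent of $k$ is possible in general metrics when these sets are private as well remains open.

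\end{document}
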